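# Project Scheduling with Learning Opportunities and Unknown Durations: Tight Logarithmic Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study resource-unconstrained projects in which an activity becomes shorter if it starts after certain other activities, its teachers, have finished. When all durations are known, an optimal schedule can be found in polynomial time. We assume that the learning benefits are known, that a duration is revealed only when its activity ends, and that activities cannot be interrupted. The scheduler must then decide during execution whether to keep waiting for a teacher.

We give a deterministic policy that needs no forecasts. For arbitrary monotone learning functions, it completes each of the $n$ activities within a factor $\log_2 n+3$ of the earliest time possible in hindsight. The leading term is optimal: when activities may have several teachers, no randomized policy guarantees a makespan ratio below $\log_2 n-O(\log\log n)$. With one teacher per activity and $K$ distinct benefits, the optimal ratio is exactly $K+1$.

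With several teachers, the logarithm persists for independent durations with known two-point distributions. In that setting, perfect information can be worth a factor $\Omega(\log n)$, and the optimal expected makespan is NP-hard to approximate within $c\log n$ for some constant $c>0$.

*Key words:* project scheduling; autonomous learning; uncertain durations; competitive analysis; inapproximability

## 1. Introduction

Projects are planned before their activity durations are known. In the classical model without resource constraints, this makes the completion date hard to predict, but it does not affect any decision. Starting each activity as early as possible is optimal however the durations turn out.

Learning changes this. In the model of Hill and Vossen (2024), an activity is shortened if it starts after its teachers have finished, so a deliberate delay can pay off. They show that the best delays can be computed in polynomial time. In their experiments, learning reduces the makespan by about 17% on average, and the optimal delays outperform learning that occurs by coincidence. Their algorithms, however, need every duration in advance. A manager who is waiting for a teacher rarely knows when it will end. Waiting may hold up the project. Going ahead forfeits the benefit, and it may also delay other activities that hope to learn from this one.

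We determine how much this lack of foresight costs. We keep the model of Hill and Vossen, including its known learning benefits, and reveal each duration only upon completion. For projects with $n$ activities, our contributions are as follows.

- We give a deterministic policy that completes every activity within a factor $\log_2 n+3$ of its earliest possible completion time, for all durations and all monotone learning functions (Theorem 3). We show that with several teachers per activity, the optimal makespan guarantee is $\log_2 n$ up to an additive $O(\log\log n)$, even for randomized policies that know the entire network (Theorem 4).
- We settle the order of approximability of the stochastic problem with several teachers. Our policy is within $\log_2 n+3$ of the optimal policy for every distribution. For independent two-point durations, the gap to the hindsight optimum can be $\Omega(\log n)$, and approximating the optimal expected makespan within $c\log n$ is NP-hard (Theorems 5 and 6).
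- With one teacher per activity and $K$ distinct benefit values, we prove that the optimal guarantee is exactly $K+1$, with or without randomization (Theorems 1 and 2).

Section 2 reviews related work, and Section 3 defines the model. Section 4 introduces the policy and treats a single learning opportunity per activity. Section 5 covers multiple learning opportunities, and Section 6 concludes.

## 2. Related Literature

Biskup (2008) surveys learning effects in machine scheduling. Learning arcs were studied for resource-constrained projects by Hill et al. (2021), and Hill and Vossen (2024) solved the resource-unconstrained case. Cao et al. (2024) consider deliberate investments in learning. The AND/OR precedences of Möhring et al. (2004) also give an activity alternative start conditions, but its duration does not depend on which condition is met. To our knowledge, no performance guarantee was previously known for learning arcs under uncertain durations.

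Random durations have been part of project planning since PERT (Malcolm et al. 1959). Hagstrom (1988) showed that the makespan distribution is hard to compute exactly, even though the optimal policy is trivial. We use non-anticipative policies in the sense of Möhring et al. (1984). A different form of uncertain speedup, obtained by testing a job, is analyzed by Dürr et al. (2020).

A single decision between waiting and paying is a ski rental problem. Its optimal competitive ratio is $2$ for deterministic algorithms (Karlin et al. 1988) and $e/(e-1)$ for randomized ones (Karlin et al. 1994). Lotker et al. (2012) allow several options. In a project, the outcome of one such decision determines the waiting time in others. Section 4.1 shows that applying the ski rental rule to each activity can lose an exponential factor.

Finally, logarithmic guarantees are known for scheduling with precedences and resource requirements, both offline (Augustine et al. 2009) and online (Perotin et al. 2025, Das and Sun 2025). We borrow from this work the idea of grouping activities by a binary subdivision of the time axis. There, the loss comes from competition for resources, which is absent from our model. The interval-splitting argument in Lemma 3 is in the spirit of de Bruijn and Erdős (1949).

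## 3. Project Scheduling with Learning and Unknown Durations

A project has a set $\mathcal V$ of $n$ activities and an acyclic set $\mathcal A$ of precedences. It has a dummy source $s$ and a dummy sink $t$, both with zero duration and no teachers. An arc $(i,j)$ in the set $\mathcal L$ of learning opportunities makes $i$ a *teacher* of $j$, and $\mathcal L_j$ contains the learning arcs that end at $j$. If the teachers in $L\subseteq\mathcal L_j$ are complete when $j$ starts, then $j$ takes $d_j-l_j(L)$ time units. The function $l_j$ is non-decreasing, and $l_j(\varnothing)=0$.

We write this duration as $p_j+r_j(L)$, where
$$p_j=d_j-l_j(\mathcal L_j),\qquad r_j(L)=l_j(\mathcal L_j)-l_j(L).$$
We call $p_j$ the *base duration* and $r_j(L)$ the *penalty*. Base durations of non-dummy activities are positive. The penalty of a waiting activity can only decrease over time. An activity is *ready* once its predecessors are complete, and it cannot be interrupted or restarted.

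A *scenario* is a vector $p$ of base durations, and $z^*(p)$ denotes the minimum makespan in that scenario. A *plan* is a set $L\subseteq\mathcal L$ for which $\mathcal A\cup L$ is acyclic. Hill and Vossen (2024) compute $z^*(p)$ by finding a plan that minimizes the longest path in $\mathcal A\cup L$, where activity $j$ has length $p_j+r_j(L\cap\mathcal L_j)$.

A *policy* knows the networks and the learning functions, but not the scenario. Its decision at time $\tau$ depends only on the starts and completions observed up to $\tau$. It is *$\alpha$-competitive* if its expected makespan is at most $\alpha z^*(p)$ in every scenario. In the stochastic problem, the distribution of $p$ is known as well, and $z^{\rm pol}$ is the infimum of the expected makespan over all policies. Clearly $z^{\rm pol}\ge\mathbb E[z^*]$.

Our lower bounds use a finite distribution of scenarios. It suffices to analyze deterministic policies against this distribution, since a randomized policy is a mixture of them (Yao 1977). In all our constructions, a teacher and its learner are incomparable in the precedence order, as Hill and Vossen require. We omit arcs from $s$ and to $t$ when describing a network.

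**Table 1.** Main notation.

| Symbol | Explanation |
|---|---|
| $p_j$, $r_j$ | Base duration (unknown) and penalty (known) of activity $j$. |
| $z^*$ | Minimum makespan when the scenario is known. |
| $z^{\rm pol}$ | Optimal expected makespan of a policy. |
| $C_j$ | Completion time of $j$ under our policy. |
| $v(\tau)$ | Reading of the project clock at time $\tau$. |
| $\pi(r)$ | Period assigned to penalty $r$. |

## 4. Project Scheduling with a Single Learning Opportunity

Suppose first that each activity has at most one teacher. An activity $j$ with a teacher then has penalty $l_j$ until that teacher finishes. In this section, a *negligible* base duration equals $1/n$, so all negligible durations together add at most $1$ to any path.

### 4.1. Two Example Projects

The first example shows that a fixed plan is inadequate. It has $q^2$ stages. Each stage contains a teacher and a learner, both of which succeed the learner of the previous stage. The learner has benefit $1$ and a negligible base duration. The teacher independently takes time $q$ with probability $1/q$, and is negligible otherwise.

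Whether or not a fixed plan waits in a stage, the stage takes at least $1$ in expectation. In hindsight, we would bypass only the slow teachers, so $\mathbb E[z^*]\le 2q+1$. Every fixed plan therefore loses a factor $\Omega(\sqrt n)$. So does the policy that never waits.

The second example concerns the ski rental rule, under which a ready activity $j$ waits for at most $\lambda l_j$ time units. Activities $0,\dots,q$ are all ready at time zero, and $j$ learns from $j-1$ with benefit $l_j=\lambda^{-1}(1+1/\lambda)^{j-1}$. Activity $0$ takes $1+1/n$, and the other base durations are negligible.

Each activity gives up just before its teacher ends, so the makespan exceeds $(1+1/\lambda)^q$, whereas $z^*\le2$. The rule fails because each penalty it pays causes the next activity to give up as well.

### 4.2. The Clock Policy

We avoid this chain reaction by measuring all waiting on a common *project clock*. The clock starts at zero and normally runs at unit speed. Activities may give up only at certain readings, and the clock is stopped while they pay their penalties.

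We describe the policy for general learning functions, as we will need it again in Section 5. It assigns a *period* $\pi(r)$ to each positive penalty $r$. We call $\pi$ *admissible* if it meets two conditions:

1. $0<\pi(r)\le r$.
2. Whenever $r\le r'$ are positive penalties of the same activity, $\pi(r')$ is an integer multiple of $\pi(r)$.

**Algorithm 1** ClockPolicy$(\pi)$

At each moment, after recording the completions at that moment:

1. Start every ready activity whose penalty is zero.
2. If the clock shows a reading $v>0$ for the first time, let $J$ contain the ready, unstarted activities whose current penalty $r$ is such that $v$ is an integer multiple of $\pi(r)$.
3. If $J\ne\varnothing$, start all of $J$ and stop the clock for a time equal to the largest penalty in $J$.

The clock stops at most once per reading and at most $n$ times in total. The policy only needs to know which activities are ready and what their current penalties are. Measured on the project clock, it is never behind any schedule.

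**Lemma 1.** *Let $\pi$ be admissible. In any scenario, and for any schedule with completion times $u_j$, ClockPolicy$(\pi)$ satisfies $v(C_j)\le u_j$ for all $j\in\mathcal V$.*

*Proof.* Let $a_j$ and $\rho_j$ be the start time and penalty of $j$ in the given schedule, so that $u_j=a_j+\rho_j+p_j$. We use induction in order of $u_j$, taking the source first and the sink last.

Consider the predecessors and teachers of $j$ that the schedule completes by time $a_j$. By induction, the policy completes all of them by a moment $\tau$ with $v(\tau)\le a_j$. From then on, $j$ has either started or is ready with penalty at most $\rho_j$.

We claim that $j$ starts at a reading of at most $a_j+\rho_j$. If $\rho_j=0$, it starts by time $\tau$. Otherwise, let $v'$ be the smallest multiple of $\pi(\rho_j)$ that exceeds $a_j$. Then $v'\le a_j+\rho_j$, and the clock first shows $v'$ after time $\tau$. If $j$ is still waiting at that moment, its penalty is zero or has a period that divides $\pi(\rho_j)$. In both cases it starts, which proves the claim.

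If $j$ starts with penalty $r$, the clock stands still for the next $r$ time units. It therefore advances by at most $p_j$ while $j$ runs, and $v(C_j)\le a_j+\rho_j+p_j$. ■

Real time equals the clock reading plus the time for which the clock has been stopped. It only remains to bound the latter.

**Theorem 1.** *Suppose each activity has at most one teacher and the benefits take at most $K$ distinct values. Then ClockPolicy with $\pi(r)=r$ satisfies $C_j\le(K+1)u_j$ for every activity $j$, every scenario and every schedule $u$.*

*Proof.* Each activity has at most one positive penalty, so $\pi$ is admissible. By Lemma 1, all stops before $C_j$ occur at readings in $(0,u_j]$. A stop of length $l$ occurs at a multiple of $l$. The stops of this length thus last at most $l\lfloor u_j/l\rfloor\le u_j$ in total, and there are at most $K$ lengths. ■

### 4.3. A Matching Lower Bound

Randomization helps in ski rental because the adversary cannot tell when the algorithm will give up. In a project, parallel activities can cover all of the possibilities. The following game captures this.

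There are $M$ tokens, each with an independent hidden value $Y$ that is uniform on $\{1,\dots,W\}$. Initially, every token is open and has counter $1$. The player repeatedly picks an open token, with counter $y$ say, and makes one of two moves.

- *Stop.* The value $Y$ is revealed and the token closes. It is *caught* if $Y=y$.
- *Wait* (allowed only if $y<W$). The player is told whether $Y=y$. If so, the token closes without being caught. Otherwise, its counter increases by one.

The game ends when all tokens are closed.

**Lemma 2.** *For every strategy, the probability that no token is caught equals $(1-1/W)^M$.*

*Proof.* Give weight $0$ to a caught token and weight $1$ to any other closed token. Give weight $1-1/a$ to an open token with counter $y$, where $a=W-y+1$. Given the history, the value of such a token is uniform on $\{y,\dots,W\}$.

Its expected weight after stopping is $1-1/a$. After waiting, it is
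$$\frac1a+\Big(1-\frac1a\Big)\Big(1-\frac1{a-1}\Big)=1-\frac1a .$$
The product of the weights is therefore a martingale. It starts at $(1-1/W)^M$ and ends as the indicator that no token is caught. ■

**Theorem 2.** *For every $K\ge1$ and $\varepsilon>0$, there is a project with at most one teacher per activity and $K$ distinct benefits on which no randomized policy is $(K+1-\varepsilon)$-competitive. If the number of distinct benefits is unrestricted, there are such projects with at most $n$ activities on which every randomized policy has ratio $\Omega(\log n/\log\log n)$.*

*Proof.* Fix an integer $W\ge2$ and let $M=W^3(K+1)^3$. A *block* of level $0$ is a single activity. A block of level $h\ge1$ has an entry activity, an exit activity and $M$ *branches*. Each branch consists of:

- a *line* of $W-1$ blocks of level $h-1$ in series, which follows the entry and is followed by a teacher;
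- a learner, which follows the entry and gains benefit $W^h$ from that teacher;
- a *tail* of $W-1$ blocks of level $h-1$ in series, which follows the learner and precedes the exit.

The project consists of $W$ blocks of level $K$ in series.

Each branch has an independent value $Y$, uniform on $\{1,\dots,W\}$. These values determine which blocks are *on*. All blocks of level $K$ are on. In a branch of a block that is on, the first $\min(Y,W-1)$ line blocks and the first $W-Y$ tail blocks are on. All other blocks are off.

A block of level $0$ that is on has duration $1$. In a block of level $h$ that is on, the teacher of a branch with $Y=W$ has duration $W^h$. All remaining base durations are negligible.

*The optimum.* Use the plan in which every learner waits for its teacher, except in branches with $Y=W$ of blocks that are on. Ignore the negligible durations. By induction, a block that is off takes no time. A block of level $h$ that is on reaches its exit in time $W^h$: a branch with $Y<W$ traverses $Y+(W-Y)$ blocks that are on, and a branch with $Y=W$ pays the penalty. All activities of the block end within $2W^h$ of its start. Hence $z^*\le(W+1)W^K+1\le(W+2)W^K$.

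*An arbitrary policy.* Fix a block that is on, together with the values of all branches other than its own $M$ branches. We treat these $M$ branches as tokens. Consider a token with counter $y<W$. We stop if its learner starts no later than the completion of line block $y$. Otherwise, we wait at that completion. At counter $W$, we stop.

This is a valid strategy. As long as the learner has not started, the run up to the completion of line block $y$ cannot distinguish between the values $Y\ge y$. By Lemma 2, no branch is caught with probability at most $e^{-M/W}$. There are at most $(2WM)^K$ blocks of positive level, and $(2WM)^Ke^{-M/W}\le1/W$. So with probability at least $1-1/W$, every block of positive level that is on has a caught branch.

In a caught branch, the learner starts after line blocks $1,\dots,Y-1$ are complete, and it ends at least $W^h$ after them. If $Y<W$, this holds because it pays its penalty. If $Y=W$, it either pays the penalty or waits for the long teacher. It is then followed by $W-Y$ tail blocks that are on.

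A block of level $h$ that is on therefore takes time at least $R_h$, where $R_0=1$ and $R_h=(W-1)R_{h-1}+W^h$. This recursion gives $R_h=W^{h+1}-(W-1)^{h+1}$. The competitive ratio is thus at least
$$\frac{(1-1/W)\,WR_K}{(W+2)W^K}=\frac{W-1}{W+2}\cdot W\Big(1-\big(1-\tfrac1W\big)^{K+1}\Big).$$
This tends to $K+1$ as $W\to\infty$. For $W=K+1$, it is $\Omega(K)$, and the project has $(K+1)^{O(K)}$ activities. ■

## 5. Project Scheduling with Multiple Learning Opportunities

We now allow any number of teachers and arbitrary monotone learning functions.

### 5.1. The Clock Policy in the General Case

Let $\pi_2(r)$ be the largest power of two, with any integer exponent, that does not exceed $r$. These periods are admissible.

**Theorem 3.** *ClockPolicy$(\pi_2)$ satisfies $C_j\le(\log_2n+3)\,u_j$ for every activity $j$, every scenario and every schedule $u$. In particular, its expected makespan is at most $(\log_2n+3)\,z^{\rm pol}$ for every distribution of the durations.*

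*Proof.* Let $Z=u_j>0$. By Lemma 1, it suffices to show that the stops at readings in $(0,Z]$ last at most $(\log_2n+2)Z$ in total.

Suppose the clock stops at reading $v$, and let $P(v)$ be the largest power of two of which $v$ is an integer multiple. Since $r<2\pi_2(r)$, the stop is shorter than $2P(v)$. For any power of two $\mu$, summing a geometric series gives
$$2P(v)\le2\mu+\sum_{\mu<\pi\le P(v)}\pi ,$$
where $\pi$ ranges over powers of two.

There are at most $n$ stops, and at most $Z/\pi$ of their readings are multiples of $\pi$. Take $q=\lceil\log_2n\rceil$ and $\mu=2^{-q}\pi_2(Z)$. Exactly $q$ powers of two lie in $(\mu,Z]$, so the total length of the stops is at most
$$2\mu n+qZ\le\big(\log_2n+\delta+2^{1-\delta}\big)Z,\qquad\text{where }\delta=q-\log_2n\in[0,1).$$
By convexity, $\delta+2^{1-\delta}\le2$. ■

Because the bound holds for each activity, it also applies to milestones and to weighted sums of completion times. It is robust to errors in the benefits as well. Suppose the policy uses non-increasing estimates $\hat r$ with $r\le\hat r\le\beta r$. The proof of Lemma 1 then gives $v(C_j)\le\beta u_j$, so the guarantee grows by a factor $\beta$.

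### 5.2. A Framework for Lower Bounds

Our two remaining constructions attach tests to a chain of activities. Each test forces the policy to lose time somewhere in a short stretch of the chain, and the losses accumulate over all scales.

Let $b$ and $Q\ge4$ be integers with $Q\le B:=2^b$. Let $N$ be a multiple of $B$, and set $H=bB$ and $\eta=1/5$. Base durations equal $\eta$ unless stated otherwise. The *spine* is a precedence chain $s=c_0,c_1,\dots,c_N$. In a given run, $\theta_i$ denotes the completion time of $c_i$.

A *frame* is a triple $(i_0,\sigma,W)$ of integers such that $\sigma\ge1$ is a power of two, $i_0\ge0$ is a multiple of $\sigma$, and
$$Q-1\le W\le2Q-2,\qquad W\sigma\le B,\qquad i_0+W\sigma+1\le N .$$
Its *checkpoints* are $i_y=i_0+y\sigma$ for $y=1,\dots,W$. There are at most $2NQ$ frames. A frame is *slow* in a run if
$$\theta_{i_W+1}-\theta_{i_0}\ge H\qquad\text{or}\qquad\theta_{i_y+1}-\theta_{i_{y-1}}\ge W\sigma\ \text{ for some }y\in\{1,\dots,W\}.$$

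**Lemma 3.** *If all frames are slow, then $\theta_N\ge\kappa N\log_2(B/Q)$, where $\kappa=\dfrac{1-2/Q}{1+2(b+2)/Q}$.*

*Proof.* Let $\psi(x)=x\log_2(x/Q)$, with $\psi(0)=0$. We show by induction on $x$ that $\theta_{j+x}-\theta_j\ge\kappa\psi(x)$ whenever $0\le x\le B$ and $0\le j\le N-x$. Summing over $N/B$ consecutive intervals of length $B$ then proves the lemma.

The claim is trivial for $x\le Q$. For $x>Q$, choose the power of two $\sigma$ with $Q\sigma\le x<2Q\sigma$. Let $W=\lfloor x/\sigma\rfloor-1$, and let $i_0$ be the least multiple of $\sigma$ with $i_0\ge j$. This defines a frame with $i_W+1\le j+x$ and $W\sigma\ge(1-2/Q)x$.

If the frame is slow by the first condition, we are done, since $H\ge\kappa\psi(x)$. Otherwise, a subinterval of length $x'=\sigma+1\le2x/Q$ takes time at least $(1-2/Q)x$. The parts before and after it have lengths $x_1$ and $x_2$ with $x_1+x_2=x-x'$. Convexity of $\psi$ and the inequality $(x-x')\ln(1-x'/x)\ge-x'$ give
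$$\psi(x_1)+\psi(x_2)\ge(x-x')\log_2\frac{x-x'}{2Q}\ge\psi(x)-x-(b+2)x'\ge\psi(x)-\Big(1+\frac{2(b+2)}Q\Big)x .$$
Applying the induction hypothesis to both parts, we obtain
$$\theta_{j+x}-\theta_j\ge\kappa\psi(x)-(1-2/Q)x+(1-2/Q)x=\kappa\psi(x).\qquad■$$

The tests are built from three kinds of activities.

- A *learner* of a frame has predecessor $c_{i_0}$ and its own teachers $X_1,\dots,X_{W-1}$. Its penalty is $W\sigma$ until one of them is complete, and zero afterwards.
- The teacher $X_y$ is called a *probe*. It has predecessor $c_{i_y}$, and it is either *short*, with duration $\eta$, or *long*, with duration $H$.
- A *gate* is ready at time zero. Its penalty is $bN$ until a specified number of its teachers are complete, and zero afterwards.

A run is *regular* if no gate pays its penalty. A run that is not regular has makespan at least $bN$, which exceeds the bound of Lemma 3.

A learner is *pending at $1$* in every run. For $2\le y\le W$, it is *pending at $y$* if its probes $X_1,\dots,X_{y-1}$ are long and it has not started by time $\theta_{i_{y-1}}$.

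**Lemma 4.** *Consider a frame that is not slow and a learner that is pending at $y$. Suppose that the learner starts by time $\theta_{i_y}$, or that $X_y$ is long, or that $y=W$. Then it is not complete at time $\theta_{i_y+1}$.*

*Proof.* We may assume that the learner starts by time $\theta_{i_y+1}$. As the frame is not slow, no long probe of the frame is complete by then. Probes with index above $y$ are not complete by then either. The probe $X_y$, if it exists, is long or ends after the learner starts.

The learner therefore pays its penalty. It starts no earlier than $\theta_{i_{y-1}}$, so it ends after $\theta_{i_{y-1}}+W\sigma>\theta_{i_y+1}$. ■

To bound makespans from above, we use the rule Eager$(S)$ for a set $S$ of learners. It starts each member of $S$ as soon as it is ready. It starts every other activity as soon as it is ready and has zero penalty.

### 5.3. Arbitrary Durations

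**Theorem 4.** *For every sufficiently large $n$, there is a project with at most $n$ activities on which every randomized policy has competitive ratio at least $\log_2n-O(\log\log n)$.*

*Proof.* Take $b$ large, and set $Q=b^2$, $N=b^2B$ and $M=\lceil2Q\ln(2NQb)\rceil$. Give each frame $M$ learners, all of which precede $c_{i_W+1}$.

For each learner and each $y<W$, add a *bypass* activity with predecessor $c_{i_y}$. Also add a gate that precedes $c_{i_y+1}$. The teachers of this gate are the learner and the bypass, and it requires one of them. The project has $O(NQ^2M)=O(b^92^b)$ activities.

Each learner has an independent value $Y$, uniform on $\{1,\dots,W\}$. Its probe at checkpoint $y$ is short exactly when $y=Y$. Its bypass at checkpoint $y$ takes time $H$ if $y=Y$, and $\eta$ otherwise.

*The optimum.* Run Eager$(S)$, where $S$ contains the learners with $Y=W$. We show by induction that $\theta_i\le i$. Consider a gate at a checkpoint $i=i_y$. If $y\ne Y$, its bypass ends by $i+\eta$. If $y=Y$, its learner ends by $i+2\eta$. At a last checkpoint $i=i_W$, every learner of the frame is complete by $i+\eta$. Hence $\theta_{i+1}\le i+4\eta$, which completes the induction. It follows that $z^*\le N+H=(1+1/b)N$.

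*An arbitrary policy.* Fix a frame and the values $Y$ in all other frames. We treat the learners of the frame as tokens. At time $\theta_{i_y}$, for $y<W$, we stop each open token whose learner has started, and we wait on the others. Tokens that reach counter $W$ are stopped.

The run up to time $\theta_{i_y}$ does not depend on the frame's probes and bypasses at checkpoint $y$ or later, so this is a valid strategy. By Lemma 2 and a union bound, every frame has a caught learner with probability at least $1-2NQe^{-M/(2Q)}\ge1-1/b$.

In a regular run, a frame with a caught learner is slow. Suppose otherwise. The caught learner is pending at $Y$, and either $Y=W$ or it starts by time $\theta_{i_Y}$. By Lemma 4, it is not complete at time $\theta_{i_Y+1}$. If $Y=W$, this violates a precedence. If $Y<W$, its bypass at checkpoint $Y$ takes time $H$ and is not complete either. The corresponding gate then cannot end before $c_{i_Y+1}$ starts, which is again a contradiction.

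We have $\kappa=1-O(1/b)$. By Lemma 3, the competitive ratio is at least
$$\frac{(1-1/b)\,\kappa\,(b-2\log_2b)}{1+1/b}=b-O(\log b).$$
The largest $b$ for which the project has at most $n$ activities satisfies $b\ge\log_2n-O(\log\log n)$. ■

### 5.4. Independent Durations

The preceding proof correlates each probe with its bypass. With independent durations, we instead use large groups of learners. About half of the waiting learners in a group find a short probe at each checkpoint, and a gate checks that the group keeps this pace. Giving up on many learners at once makes the group fall behind. Giving up gradually turns out to be too slow.

We embed a set cover instance in these tests. Consider a set system with $m$ sets in which every element belongs to some set, together with an integer $0\le k<m$. Set
$$b=Q,\qquad N=H=Q\,2^Q,\qquad M=2^{10Q},\qquad\xi=2^{6Q}.$$
Each frame receives one *group* of $M$ learners for every set. Every probe is independently short or long with probability $1/2$, and all other base durations equal $\eta$. Each frame also receives the following gates.

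- For each group and each $y<W$, a *group gate* requires all but $M2^{-y}+\xi$ of the group's learners.
- For each $y<W$, a *checkpoint gate* requires $m-k$ of the group gates with index $y$. It precedes $c_{i_y+1}$.
- For each group, a *final gate* requires all of the group's learners.
- For each element, an *element gate* requires one of the final gates of the sets containing that element. It precedes $c_{i_W+1}$.

**Proposition 1.** *Fix a constant $C$. Suppose the set system has at most $2^{CQ}$ sets and elements, and $Q$ is sufficiently large. Then the project has $2^{O(Q)}$ activities, and:*

*(a) $\mathbb E[z^*]\le3N$.*

*(b) If there is a cover with at most $k$ sets, then $z^{\rm pol}\le3N$.*

*(c) If every cover has more than $2Qk$ sets, then every policy has makespan at least $NQ/5$ with probability at least $9/10$.*

*Proof.* The bound on the size is immediate. We use the following form of Hoeffding's (1963) inequality. A sum of at most $M$ independent binary variables deviates from its mean by more than $\xi$ in a given direction with probability at most $\exp(-2\xi^2/M)=\exp(-2^{2Q+1})$. There are at most $4NQ^2m$ triples consisting of a frame, a group and an index $y<W$. For large $Q$, a union bound over these triples gives a failure probability of at most $1/(10N)$.

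*Parts (a) and (b).* For (a), let $S$ contain the learners whose probes are all long. For (b), let $S$ contain all learners in the groups of a fixed cover with at most $k$ sets. In the second case, $S$ does not depend on the scenario, so Eager$(S)$ is a policy.

In every scenario, all learners of a frame are complete by time $\theta_{i_1}+H+\eta$. Hence $\theta_{i+1}\le\theta_i+H+1$ for all $i$, and the makespan is at most $\theta_N+H+1\le(N+1)^2$.

Call a scenario *typical* if, for every triple, at most $M2^{-y}+\xi$ learners of the group have long probes $X_1,\dots,X_y$. In a typical scenario, we show by induction that $\theta_i\le i$.

- Let $i=i_y$ with $y<W$. Every learner outside $S$ that has a short probe among $X_1,\dots,X_y$ ends by $i+2\eta$. At least $m-k$ group gates therefore end by $i+3\eta$, and the checkpoint gate ends by $i+4\eta$.
- Let $i=i_W$. The frame's learners in $S$ end by $i_0+W\sigma+\eta=i+\eta$. In case (a), so do all its other learners. The element gates therefore end by $i+3\eta$.

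Thus $\theta_{i+1}\le i+5\eta=i+1$. A typical scenario has makespan at most $2N+1$, so the expectation is at most $2N+1+(N+1)^2/(10N)\le3N$.

*Part (c).* Fix a policy. For a given frame and group, let $P_y$ be the set of learners pending at $y$. For $y<W$, let $A_y\subseteq P_y$ contain those that start by time $\theta_{i_y}$. Then $P_{y+1}$ consists of the members of $P_y\setminus A_y$ whose probe $X_y$ is long.

The set $P_y\setminus A_y$ does not depend on the frame's probes at checkpoint $y$, since these cannot start before $\theta_{i_y}$. So with probability at least $9/10$, every triple satisfies $|P_{y+1}|\ge\frac12|P_y\setminus A_y|-\xi$. Equivalently,
$$|P_y|\le|A_y|+2|P_{y+1}|+2\xi .\tag{1}$$
Assume that this holds, that the run is regular, and that some frame is not slow. We derive a contradiction.

Call a group of this frame *punctual* if, for every $y<W$, its group gate with index $y$ is complete by time $\theta_{i_y+1}$. By Lemma 4, no member of $A_y\cup P_{y+1}$ is complete at that time. A punctual group therefore satisfies $|A_y|+|P_{y+1}|\le M2^{-y}+\xi$. Together with (1), this yields
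$$|P_y|-|P_{y+1}|\le M2^{-y}+3\xi .$$
Summing over $y<W$ and using $|P_1|=M$, we obtain
$$|P_W|\ge M2^{1-W}-3W\xi\ge2^{8Q}-6Q\,2^{6Q}>0 .$$
By Lemma 4, a punctual group has a learner that is incomplete at time $\theta_{i_W+1}$. Its final gate is thus incomplete at that time.

All element gates are complete by then, so the groups that are not punctual form a cover. Each checkpoint gate allows at most $k$ groups to be late. This cover therefore has at most $(W-1)k\le2Qk$ sets, a contradiction.

Hence the run is not regular, or all frames are slow. For large $Q$, we have $\kappa\ge1/4$ and $\log_2(B/Q)\ge4Q/5$. In both cases the makespan is at least $NQ/5$, by Lemma 3 in the second. ■

Proposition 1 yields an unconditional lower bound and a computational one.

**Theorem 5.** *For every sufficiently large $n$, there is a project with at most $n$ activities and independent base durations, each taking at most two values, for which $z^{\rm pol}\ge\Omega(\log n)\cdot\mathbb E[z^*]$.*

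*Proof.* Apply Proposition 1 with one element, one set and $k=0$. Parts (a) and (c) give $z^{\rm pol}\ge NQ/6\ge(Q/18)\,\mathbb E[z^*]$. We can take $Q=\Omega(\log n)$. ■

For the computational bound, we use the hardness of set cover (Raz and Safra 1997, Dinur and Steurer 2014). There is a constant $\gamma>0$ for which the following problem is NP-hard. Given $k$ and a set system with $\nu$ sets and elements in total, distinguish the case in which some cover has at most $k$ sets from the case in which every cover has more than $\gamma k\ln\nu$ sets.

**Theorem 6.** *Consider projects with independent base durations that each take at most two equally likely values, and in which each learning function grants a fixed benefit once a specified number of teachers are complete. There is a constant $c>0$ such that approximating $z^{\rm pol}$ within a factor $c\log n$ is NP-hard. Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy that can be computed and executed in polynomial time has expected makespan at most $c\log n\cdot z^{\rm pol}$ on all such projects.*

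*Proof.* We may assume that $\nu$ is large, that every element is in some set, and that $k<m$. Apply Proposition 1 with $Q=\lfloor(\gamma/2)\ln\nu\rfloor$. The project can be constructed in time polynomial in $\nu$, and $\log n=O(Q)$.

We have $z^{\rm pol}\le3N$ in the first case and $z^{\rm pol}\ge NQ/6$ in the second. Choosing $c$ such that $c\log n\le Q/60$ proves the first claim.

For the second claim, sample a scenario and execute the policy. In the first case, its expected makespan is at most $NQ/20$. By Markov's inequality, the makespan reaches $NQ/5$ with probability at most $1/4$. In the second case, it does so with probability at least $9/10$. This distinguishes the two cases with bounded error. ■

## 6. Conclusion

Learning opportunities make the start of an activity a real decision under uncertainty, even when resources are unlimited. Fixed plans can lose a polynomial factor, and independent waiting limits can lose an exponential one. A common clock that stops while penalties are paid reduces the loss to $\log_2n+3$. For general learning functions, the leading term is optimal against the hindsight optimum. Against the optimal policy, polynomial-time methods can improve on it by at most a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

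Our lower bounds are worst-case results that use benefits much larger than the base durations. If learning can shorten each activity by at most a factor $\rho$, then never waiting is already $\rho$-competitive. Our upper bounds require the benefits to be known at least approximately, and they do not cover resource constraints.

Several questions remain open. With one teacher per activity and unrestricted benefits, the optimal ratio lies between $\Omega(\log n/\log\log n)$ and $\log_2n+3$. We do not know whether the stochastic problem with one teacher and independent durations admits a constant-factor approximation. It would also be valuable to extend the clock policy to limited resources, where giving up on a teacher consumes capacity as well as time.
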